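# A Short Convergence Proof for Tangent Approximation based Variational Inference with Strongly Super-Gaussian Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent approximation makes many non-Gaussian regression models conjugate, at the price of a possibly nonconvex optimization over the points of tangency. Roy, Dey, Pati and Mallick (2025) show that their variational EM algorithm for this problem converges from every initialization. We give a one-page proof that treats both of their likelihood classes at once. In the squared variational parameters, the update preserves a compact box, and one application of Jensen's inequality supplies both the gradient and the gain per step. The only non-elementary input is Łojasiewicz's gradient inequality, which the original proof also uses. Three regularity conditions become unnecessary, and the convergence rates follow in a few lines. Analyticity of the objective is used in the original proof but omitted from its statement. We show that it can be dropped for log-concave likelihoods, and that the theorem is false without it in general.

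## 1 Introduction

### 1.1 Tangent Approximation for Bayesian Computation

Variational inference replaces posterior sampling with optimization, so its output is meaningful only if the optimizer settles down. In tangent approximation (Jaakkola and Jordan, 2000), each likelihood factor is bounded below by a Gaussian-shaped function. An Expectation-Maximization (EM) algorithm then adjusts the points of tangency. The construction applies whenever the log-likelihood is, apart from a linear term, a convex decreasing function of a square. Such likelihoods are called strongly super-Gaussian (SSG; Palmer et al., 2005).

Roy et al. (2025) develop this method, named TAVIE-SSG, for heavy-tailed and count regression. Their main convergence theorem states that the whole sequence of iterates converges to a critical point, even when the objective is not concave. This article gives a simpler proof of that theorem.

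### 1.2 Related Work and Our Contributions

Classical EM theory gives monotone ascent and stationarity of cluster points (Dempster et al., 1977; Wu, 1983). For logistic regression, Ghosh et al. (2022) view tangent approximation as a dynamical system in the squared parameters and prove local stability. Caprio et al. (2026) study its Wasserstein contraction. Seeger and Nickisch (2011) show that the variational problem is convex for log-concave potentials with known scale. None of these results gives convergence of the iterates for Student's-$t$ regression.

For nonconvex problems, the standard route from Łojasiewicz's inequality to convergence of iterates is that of Absil et al. (2005), with rates as in Attouch and Bolte (2009). Noll (preprint) treats EM algorithms in this way, and Niu (2022) treats difference-of-convex algorithms. Applying such results still requires model-specific compactness and ascent estimates. These occupy most of the argument of Roy et al., which is the only earlier proof of the full theorem that we know.

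That proof has four lemmata followed by a six-step argument. Ours has two short lemmata and one monotone sequence.

| Task | Roy et al. (2025) | This article |
|---|---|---|
| Compactness | Level sets, two boundary cases, analysis of cluster points | An invariant box |
| Gradient | Matrix calculus for each likelihood type | One Jensen inequality |
| Ascent and gradient bounds | Curvature of the surrogate, using third derivatives, and a Lipschitz estimate | The same Jensen inequality |
| Convergence | A recursion between consecutive step lengths | One nonincreasing sequence |

The Jensen step is the usual EM inequality, and the last row condenses the trapping argument of Łojasiewicz and of Absil et al. Both are proved in full below, and we invoke no general convergence theorem. The saving comes from bounding the update map instead of the objective, and from working in squared parameters. There the gain in one step dominates a Taylor remainder of a scalar function, and the gradient is a diagonal matrix times that same step.

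Section 2 recalls the framework, Section 3 states the results, and Section 4 concludes. The proof of the main theorem is contained in Sections A.1 and A.2 of the Supplementary Materials. Section B concerns the analyticity hypothesis and is not needed for that proof.

### 1.3 Notation

We write $\mathbb R^+=(0,\infty)$, $\mathbb R^n_+=(0,\infty)^n$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the determinant of $A$ is $|A|$, and $\preceq$ is the positive semidefinite order. Squares and reciprocals of vectors are taken coordinatewise.

## 2 The TAVIE-SSG Framework

### 2.1 Strongly Super-Gaussian Likelihood Models

Let $\mathbf X\in\mathbb R^{n\times p}$ have rows $\mathbf x_i^\top$, and let $y\in\mathbb R^n$ be the responses.

**Type I likelihoods.** The parameter is $\theta=(\beta,\tau^2)$, and
$$p(y_i\mid \mathbf x_i,\theta)\propto\tau\exp\{h(\zeta_i^2)\},\qquad \zeta_i=\tau(y_i-\mathbf x_i^\top\beta).$$
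The Laplace model has $h(z)=-\sqrt z$. The Student's-$t$ model has $h(z)=-\frac{\nu+1}{2}\log(1+z/\nu)$.

**Type II likelihoods.** The parameter is $\theta=\beta$, and
$$p(y_i\mid \mathbf x_i,\theta)\propto\exp\{(a_i-b_i/2)\zeta_i+b_ih(\zeta_i^2)\},\qquad \zeta_i=\mathbf x_i^\top\beta,$$
where $b_i>0$ and $h(z)=-\log\{2\cosh(\sqrt z/2)\}$. This covers Binomial and Negative-Binomial regression.

### 2.2 Priors and $\alpha$-Fractional Variational Posteriors

Fix $\alpha\in(0,1]$, $\mu\in\mathbb R^p$, $\Sigma\succ0$ and $a,b>0$. For Type I, the prior is $\beta\mid\tau^2\sim\mathcal N_p(\mu,\Sigma/\tau^2)$, with $\tau^2$ Gamma of shape $a/2$ and rate $b/2$, and we set $c_i=\alpha$. For Type II, the prior is $\mathcal N_p(\mu,\Sigma)$ and $c_i=\alpha b_i$. In both cases, the prior times the $\alpha$th power of the likelihood has the form $\exp\{\sum_i c_ih(\zeta_i^2)\}\,\varpi(d\theta)$, which defines a measure $\varpi$.

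For variational parameters $\xi\in\mathbb R^n_+$, put $u=\xi^2$. Replace $h$ in the $i$th factor by its tangent line
$$h_{u_i}(z)=h(u_i)+h'(u_i)(z-u_i).$$
The variational objective is
$$\mathsf L(\xi)=\ell(u)=\log\int\exp\Big\{\sum_i c_ih_{u_i}(\zeta_i^2)\Big\}\,\varpi(d\theta).\tag{2.1}$$
The normalized integrand is the variational posterior, with expectation $\mathbb E_u$.

Let $w_i=-2c_ih'(u_i)$, $W=\operatorname{diag}(w)$ and $V=(\Sigma^{-1}+\mathbf X^\top W\mathbf X)^{-1}$. Completing the square shows that the variational posterior is Normal-Gamma with parameters $(m,V,a_\alpha,b_\alpha)$ for Type I, and $\mathcal N_p(m,V)$ for Type II, where
$$\begin{aligned}
\text{Type I:}\quad&m=V(\Sigma^{-1}\mu+\mathbf X^\top Wy),\qquad a_\alpha=a+n\alpha,\\
&b_\alpha=b+(m-\mu)^\top\Sigma^{-1}(m-\mu)+\textstyle\sum_iw_i(y_i-\mathbf x_i^\top m)^2;\\
\text{Type II:}\quad&m=Vk,\qquad k=\Sigma^{-1}\mu+\alpha\textstyle\sum_i(a_i-b_i/2)\mathbf x_i.
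\end{aligned}\tag{2.2}$$
Up to an additive constant,
$$-2\ell(u)=\log|V^{-1}|+Q-2\sum_ic_i\{h(u_i)-u_ih'(u_i)\},\tag{2.3}$$
with $Q=a_\alpha\log b_\alpha$ for Type I and $Q=-k^\top Vk$ for Type II.

### 2.3 The TAVIE-SSG EM Algorithm

In the squared parameters, the algorithm is $u^{(t+1)}=\kappa(u^{(t)})$, where
$$\kappa_i(u)=\mathbb E_u[\zeta_i^2]=\mathbf x_i^\top V\mathbf x_i+
\begin{cases}a_\alpha(y_i-\mathbf x_i^\top m)^2/b_\alpha,&\text{Type I},\\ (\mathbf x_i^\top m)^2,&\text{Type II}.\end{cases}\tag{2.4}$$

## 3 Theoretical Results

### 3.1 Convergence Guarantee for the TAVIE-SSG EM Algorithm

**Assumption 1 (Regularity on $h$).** The function $h:[0,\infty)\to\mathbb R$ is decreasing, and is $C^2$ with $h''>0$ on $\mathbb R^+$.

**Assumption 2 (Design regularity).** $\mathbf x_i\ne0$ for every $i\in[n]$.

**Assumption 3 (Analyticity).** $\mathsf L$ is real analytic on $\mathbb R^n_+$.

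Assumption 1 implies $w_i>0$. It is weaker than its counterpart in Roy et al., who also require that $h$ be $C^3$, that $h(z)\to-\infty$, and that $z\mapsto h(z^2)$ be Lipschitz.

Assumption 3 does not appear in the statement of their theorem, but their proof asserts and uses it. Proposition 2 shows that their statement is false without it. By (2.3), it holds whenever $h$ is analytic on $\mathbb R^+$, and hence for every model named in Section 2.1.

We use Assumption 3 only through the following classical fact (Łojasiewicz, 1965; see also Absil et al., 2005). *If $f$ is real analytic near $u^\star\in\mathbb R^n$, then there are $c_0,\eta>0$ and $\Omega\in(0,1)$ such that*
$$\|\nabla f(u)\|\ge c_0|f(u)-f(u^\star)|^\Omega\qquad\text{whenever }\|u-u^\star\|<\eta.\tag{3.1}$$

**Theorem 1 (Convergence of the EM algorithm).** *Let Assumptions 1–3 hold. For both likelihood types and every $\xi^{(0)}\in\mathbb R^n_+$, the iterates $\xi^{(t)}$ converge to a fixed point $\xi^\star\in\mathbb R^n_+$. The fixed points are exactly the critical points of $\mathsf L$.*

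The same estimates recover the rates of Roy et al.

**Theorem 2 (Convergence rate).** *In Theorem 1, let $\Omega$ be any exponent for which $\mathsf L$ satisfies (3.1) at $\xi^\star$. Put $s_t=\mathsf L(\xi^\star)-\mathsf L(\xi^{(t)})$. There are $T\in\mathbb N$, $C>0$ and $q\in(0,1)$ such that, for all $t>T$:*

*(i) if $\Omega\le\frac12$, then $s_t\le Cq^{t-T}$ and $\|\xi^{(t)}-\xi^\star\|\le Cq^{(t-T)/2}$;*

*(ii) if $\Omega>\frac12$, then $s_t\le C(t-T)^{-\frac1{2\Omega-1}}$ and $\|\xi^{(t)}-\xi^\star\|\le C(t-T)^{-\frac{1-\Omega}{2\Omega-1}}$.*

### 3.2 The Role of Analyticity

For log-concave likelihoods, neither Assumption 3 nor Łojasiewicz's theorem is needed.

**Proposition 1 (Log-concave likelihoods).** *Let Assumptions 1 and 2 hold, and let $z\mapsto h(z^2)$ be concave on $\mathbb R^+$. Then $\mathsf L$ has exactly one critical point, and the conclusions of Theorems 1 and 2 hold with $\Omega=\frac12$.*

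This covers the Laplace model and all of Type II. For these models it answers the question of Roy et al. about the exponent $\frac12$, with no further condition on the design or prior. In general, however, smoothness cannot replace analyticity.

**Proposition 2 (Failure without analyticity).** *There is a Type I model with $p=3$ and non-zero design rows whose iterates, from some initialization, do not converge. Its function $h$ is $C^\infty$ on $[0,\infty)$ and satisfies $h'<0<h''$ and $h(z)\to-\infty$, and $z\mapsto h(z^2)$ is Lipschitz.*

This model meets every hypothesis printed in Theorem 1 of Roy et al.

## 4 Discussion

The model enters the proof of Theorem 1 through two facts: the second moments (2.4) stay in a box, and the exponent in (2.1) is affine in the $\zeta_i^2$. We have not removed Łojasiewicz's inequality for likelihoods that are not log-concave, and Proposition 2 shows that some input beyond smoothness is needed there. We do not know whether the Student's-$t$ objective always has finitely many critical points. If it does, that model would also admit an entirely elementary proof.

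---

# Supplementary Materials

## A Convergence Guarantees for the TAVIE-SSG EM Algorithm

The map $\xi\mapsto\xi^2$ is an analytic diffeomorphism of $\mathbb R^n_+$. It preserves analyticity, critical points, the exponent in (3.1) and rates of convergence. We may therefore work with $u$ and $\ell$. By (2.2)–(2.4), both $\ell$ and $\kappa$ are $C^1$.

### A.1 Lemmata for Theorem 1

Both lemmata use only Assumptions 1 and 2.

**Lemma A.1 (Invariant box).** *For all sufficiently large $R$ and sufficiently small $\delta>0$, the map $\kappa$ sends $[\delta,R]^n$ into itself.*

*Proof.* Since $0\prec V\preceq\Sigma$, the matrix $V$ is bounded uniformly in $u$. For Type II, so is $m=Vk$. For Type I, (2.2) gives
$$\frac{(y_i-\mathbf x_i^\top m)^2}{b_\alpha}\le\frac{(y_i-\mathbf x_i^\top m)^2}{b+(m-\mu)^\top\Sigma^{-1}(m-\mu)},$$
which is a bounded function of $m\in\mathbb R^p$. Thus $\kappa$ is bounded on all of $\mathbb R^n_+$.

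If every $u_j\ge\delta$, then $w_j\le2c_j|h'(\delta)|$. Hence $V^{-1}\preceq C(1+|h'(\delta)|)I_p$, with $C$ independent of $u$ and $\delta$, and
$$\frac{\kappa_i(u)}{\delta}\ge\frac{\mathbf x_i^\top V\mathbf x_i}{\delta}\ge\frac{\|\mathbf x_i\|^2}{C(\delta+\delta|h'(\delta)|)}.$$
By convexity, $\delta|h'(\delta)|\le2\{h(\delta/2)-h(\delta)\}$. This tends to $0$ with $\delta$, because $h(0+)$ is finite. So $\kappa_i(u)\ge\delta$ for all $i$ once $\delta$ is small. ∎

**Lemma A.2 (Gradient and ascent).** *For every $u\in\mathbb R^n_+$,*
$$\partial_i\ell(u)=c_ih''(u_i)\{\kappa_i(u)-u_i\}.\tag{A.1}$$
*On a box from Lemma A.1, there are $\omega,M>0$ such that*
$$\|\nabla\ell(u)\|\le M\|\kappa(u)-u\|,\qquad \ell(\kappa(u))-\ell(u)\ge\frac\omega2\|\kappa(u)-u\|^2.\tag{A.2}$$

*Proof.* Fix $u$ and write $\kappa_i=\kappa_i(u)$. Tangent lines are affine, so (2.1) and Jensen's inequality give, for all $v\in\mathbb R^n_+$,
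$$\ell(v)-\ell(u)=\log\mathbb E_u\exp\Big\{\sum_ic_i(h_{v_i}-h_{u_i})(\zeta_i^2)\Big\}\ge\sum_ic_i\{h_{v_i}(\kappa_i)-h_{u_i}(\kappa_i)\}.$$
The two sides are differentiable in $v$ and agree at $v=u$, so their gradients agree there. Since $\partial_{v_i}h_{v_i}(z)=h''(v_i)(z-v_i)$, this is (A.1).

At $v=\kappa(u)$, the right side is the Taylor remainder
$$\sum_ic_i\{h(\kappa_i)-h(u_i)-h'(u_i)(\kappa_i-u_i)\}.$$
Both bounds in (A.2) follow on choosing $0<\omega\le c_ih''\le M$ on $[\delta,R]$ for all $i$. ∎

### A.2 Proof of Convergence (Theorem 1)

By (A.1), fixed points and critical points coincide. Choose a box from Lemma A.1 that contains $u^{(0)}$. The iterates stay in it, so they have a cluster point $u^\star\in\mathbb R^n_+$. Put
$$s_t=\ell(u^\star)-\ell(u^{(t)}),\qquad \Delta_t=\|u^{(t+1)}-u^{(t)}\|.$$
By (A.2) and continuity, $s_t\downarrow0$.

Apply (3.1) to $\ell$ at $u^\star$. Whenever $\|u^{(t)}-u^\star\|<\eta$, (A.2) gives
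$$c_0s_t^\Omega\le M\Delta_t,\qquad s_t-s_{t+1}\ge\frac\omega2\Delta_t^2.\tag{A.3}$$
If $s_t>0$, these imply $s_t^{-\Omega}(s_t-s_{t+1})\ge\omega c_0\Delta_t/(2M)$. By concavity of $s\mapsto s^{1-\Omega}$,
$$\Delta_t\le K\big(s_t^{1-\Omega}-s_{t+1}^{1-\Omega}\big),\qquad K=\frac{2M}{\omega c_0(1-\Omega)}.\tag{A.4}$$
If $s_t=0$, then $\Delta_t=0$ and (A.4) still holds.

Now let
$$D_t=\|u^{(t)}-u^\star\|+Ks_t^{1-\Omega}.$$
By (A.4) and the triangle inequality, $D_t<\eta$ implies $D_{t+1}\le D_t$. A subsequence of $D_t$ tends to $0$. Therefore $D_t$ is eventually nonincreasing and tends to $0$. Hence $u^{(t)}\to u^\star$, and $\kappa(u^\star)=u^\star$ by continuity. ∎

### A.3 Proof of Convergence Rate (Theorem 2)

Choose $T$ so that $s_t\le1$ and $\|u^{(t)}-u^\star\|<\eta$ for $t\ge T$. Summing (A.4), and combining the two parts of (A.3), we get for some $\Lambda\in(0,1)$
$$\|u^{(t)}-u^\star\|\le Ks_t^{1-\Omega},\qquad s_t-s_{t+1}\ge\Lambda s_t^{2\Omega}\qquad(t\ge T).$$
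If $\Omega\le\frac12$, then $s_{t+1}\le(1-\Lambda)s_t$ and $s_t^{1-\Omega}\le s_t^{1/2}$, which gives (i).

If $\Omega>\frac12$ and $s_{t+1}>0$, convexity of $s\mapsto s^{1-2\Omega}$ gives
$$s_{t+1}^{1-2\Omega}-s_t^{1-2\Omega}\ge(2\Omega-1)s_t^{-2\Omega}(s_t-s_{t+1})\ge(2\Omega-1)\Lambda.$$
Thus $s_t\le\{(2\Omega-1)\Lambda(t-T)\}^{-1/(2\Omega-1)}$, a bound that is trivial when $s_t=0$. This gives (ii). ∎

## B Discussion on Assumptions

### B.1 Log-Concave Likelihoods (Proposition 1)

We adapt the convexity argument of Seeger and Nickisch (2011), handling the unknown scale by the substitution of Olsen (1978). The map $u\mapsto g=1/w$ is a $C^1$ diffeomorphism onto a product of open intervals. Consider the three terms of (2.3) as functions of $g$.

*First term.* The determinant $|V^{-1}|=|\Sigma|^{-1}|I_n+W\mathbf X\Sigma\mathbf X^\top|$ is a polynomial in $w$ with nonnegative coefficients, by expansion in principal minors. Its logarithm is therefore convex in $\log w$, with partial derivatives $w_i\mathbf x_i^\top V\mathbf x_i$. Since $\log w_i=-\log g_i$, its Hessian in $g$ is at least $\operatorname{diag}(w_i^3\mathbf x_i^\top V\mathbf x_i)\succ0$.

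*Second term.* For Type II,
$$Q=\min_\beta\Big\{\beta^\top\Sigma^{-1}\beta-2k^\top\beta+\sum_i\frac{(\mathbf x_i^\top\beta)^2}{g_i}\Big\}.$$
For Type I, $m$ minimizes the quadratic that defines $b_\alpha$ in (2.2). Substituting $\gamma=\tau\beta$ gives, up to a constant,
$$Q=\min_{\tau>0,\,\gamma}\Big\{b\tau^2-2a_\alpha\log\tau+(\gamma-\tau\mu)^\top\Sigma^{-1}(\gamma-\tau\mu)+\sum_i\frac{(\tau y_i-\mathbf x_i^\top\gamma)^2}{g_i}\Big\}.$$
Both are partial minima of jointly convex functions, so $Q$ is convex in $g$.

*Third term.* This term is separable, and its derivative in $g_i$ is $u_iw_i^2=c_i^2\{2\xi_ih'(\xi_i^2)\}^2$. The derivative is nondecreasing in $g_i$, because $g_i$ increases with $\xi_i$ and $z\mapsto h(z^2)$ is concave and decreasing.

Thus $-\ell$ is strongly convex in $g$ on compact boxes and has at most one critical point. By Lemmata A.1 and A.2, $\Delta_t\to0$ and every cluster point is critical. So exactly one critical point $u^\star$ exists, and the iterates converge to it. Near $u^\star$, strong convexity gives $0\le\ell(u^\star)-\ell(u)\le C\|\nabla\ell(u)\|^2$. This is (3.1) with $\Omega=\frac12$, so Sections A.2 and A.3 apply. ∎

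### B.2 A Smooth Counterexample (Proposition 2)

We prescribe an oscillating orbit and fit a model to it. Smooth counterexamples of this kind are familiar for other algorithms (Absil et al., 2005; Bolte and Pauwels, 2020). Here the orbit must be produced by a single scalar function $h$.

Take Type I with $p=3$, $\alpha=1$, $y=0$ and $\mu=0$. Then $m=0$, $\kappa_i=\mathbf x_i^\top V\mathbf x_i$ and $w_i=\phi(u_i)$, where $\phi=-2h'$.

*Step 1: Maps that the algorithm can realize.* Consider
$$F(z)=d+\sum_{j=1}^J\psi_j(v_j^\top z)\,v_j,\tag{B.1}$$
where $d\in\mathbb R^3_+$ and the $v_j\in[0,\infty)^3$ are non-zero. Suppose each $\psi_j$ is smooth near a compact interval $I_j\subset\mathbb R^+$, with $\psi_j>0>\psi_j'$ on $I_j$.

Choose $0<\lambda_1<\dots<\lambda_J$ and set $\phi(\lambda_jx)=\psi_j(x)/(8\lambda_j)$ for $x\in I_j$. If the $\lambda_j$ grow fast enough, each piece of this graph lies strictly below and to the right of the previous one. Extend $\phi$ to a smooth positive function on $[0,\infty)$ with $\phi'<0$ and with $\phi(x)=x^{-1/2}$ for large $x$. To do so, continue $\phi'$ across each gap as a negative smooth function with the required integral. Then $h(x)=-\frac12\int_0^x\phi$ has all the properties listed in Proposition 2.

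Set $\Sigma^{-1}=\operatorname{diag}(d)$. For each $j$, take the eight design rows
$$\sqrt{\lambda_j}\,\big(\pm\sqrt{v_{j1}},\ \pm\sqrt{v_{j2}},\ \pm\sqrt{v_{j3}}\big),$$
counted with multiplicity. Each satisfies $\mathbf x^\top\operatorname{diag}(z)\mathbf x=\lambda_jv_j^\top z$, and their outer products sum to $8\lambda_j\operatorname{diag}(v_j)$.

Write $U(z)_i=\mathbf x_i^\top\operatorname{diag}(z)\mathbf x_i$. If $v_j^\top z\in I_j$ for all $j$, then $V^{-1}=\operatorname{diag}F(z)$ at $u=U(z)$, so
$$\kappa(U(z))=U(1/F(z)).\tag{B.2}$$

*Step 2: A map with a surface of fixed points.* Let
$$N(z)=z_1z_2+z_3-2,\qquad F_0(z)=1/z-\tfrac12N(z)\nabla N(z).$$
We claim that $F_0$ has the form (B.1) on a closed ball $\mathcal B$ about $\mathbf 1=(1,1,1)^\top$, with $I_j=v_j^\top\mathcal B$.

Let $v_1,\dots,v_6$ be the coordinate vectors $e_k$ and the sums $e_k+e_l$ for $k<l$. Their outer products form a basis of the symmetric matrices, and
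$$F_0(\mathbf 1)=\mathbf 1,\qquad -DF_0(\mathbf 1)=I+\tfrac12\mathbf 1\mathbf 1^\top=\tfrac12\sum_{j\le6}v_jv_j^\top.$$
The polarization identity
$$k!\,z_{i_1}\cdots z_{i_k}=\sum_{S\subseteq[k]}(-1)^{k-|S|}\Big(\sum_{l\in S}z_{i_l}\Big)^k$$
writes $N^2$ as a linear combination of powers of linear forms with nonnegative coefficients. Also $1/z=\sum_k z_k^{-1}e_k$. After enlarging the list of $v_j$, it follows that $F_0$ is a sum of terms $f_j(v_j^\top z)v_j$ with $f_j$ smooth. Subtracting first-order Taylor polynomials gives
$$F_0(z)=\mathbf 1+DF_0(\mathbf 1)(z-\mathbf 1)+\sum_{j\le J}\chi_j(v_j^\top z)v_j,$$
where $\chi_j$ and $\chi_j'$ vanish at $v_j^\top\mathbf 1$.

For small $\gamma>0$, the basis property lets us write $-DF_0(\mathbf 1)=\sum_{j\le J}\gamma_jv_jv_j^\top$, with $\gamma_j=\gamma$ for $j>6$ and $\gamma_j$ close to $\frac12$ for $j\le6$. The claim follows, for small $\mathcal B$, with
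$$d=\mathbf 1-\gamma\sum_jv_j,\qquad \psi_j(x)=\gamma-\gamma_j(x-v_j^\top\mathbf 1)+\chi_j(x).$$

*Step 3: An oscillating approximate orbit.* Call a smooth function of small $r>0$ *moderate* if each derivative, including order zero, is $O(r^{-k})$ for some $k$. Call it *flat* if each derivative is $O(r^k)$ for every $k$. Put $\hat r=r-e^{-1/r}$. If $f$ is moderate, then
$$f(\hat r)-f(r)=-e^{-1/r}\int_0^1f'(r-\sigma e^{-1/r})\,d\sigma$$
is flat.

The functions $(z_1-1,\ 1/z_2-1/z_3,\ N)$ vanish at $\mathbf 1$ and have Jacobian determinant $-2$ there, so they are local coordinates. For small $\varepsilon,r>0$, define $z(r)\in\mathcal B$ by
$$z_1-1=r,\qquad \frac1{z_2}-\frac1{z_3}=\varepsilon\sin\log r,\qquad N=-\frac{2\varepsilon}{r}(\sin\log\hat r-\sin\log r).\tag{B.3}$$
Then $N(z(r))$ is flat and $z(r)$ is moderate. Both $z(r)-\mathbf 1$ and $rz'(r)$ are $O(\varepsilon+r)$. The defect
$$E(r)=\frac1{z(\hat r)}-F_0(z(r))=\frac1{z(\hat r)}-\frac1{z(r)}+\tfrac12(N\nabla N)(z(r))$$
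is therefore flat. Since $\nabla N=(z_2,z_1,1)^\top$, (B.3) gives
$$E_2-E_3=\varepsilon(\sin\log\hat r-\sin\log r)+\tfrac12rN=0.$$

*Step 4: Absorbing the defect.* Along the curve, $z_1=1+r$ and $z_2+z_3=2-\rho(r)$, where $\rho(r)=rz_2(r)-N(z(r))$. We have $\rho(0+)=0$ and $\rho'=1+O(\varepsilon+r)$. Fix $\varepsilon$ so small that $\frac12\le\rho'\le2$ near $0$. Then $\rho^{-1}$ is moderate and comparable to the identity, so $E_2\circ\rho^{-1}$ is flat.

Define $A(1+r)=E_1(r)$ and $B(2-\rho(r))=E_2(r)$, and extend them by zero to the left of $1$ and to the right of $2$, respectively. They are smooth, and all their derivatives vanish at those points. Put
$$F(z)=F_0(z)+A(z_1)e_1+B(z_2+z_3)(e_2+e_3).$$
Then $1/F(z(r))=z(\hat r)$.

This modification adds $A$ and $B$ to two of the functions $\psi_j$. Replace their intervals by $[1,1+r_0]$ and $[2-\rho(r_0),2]$. For small $r_0$, the inequalities $\psi_j>0>\psi_j'$ persist there. So $F$ has the form (B.1), and $v_j^\top z(r)\in I_j$ for all $j$ and all $0<r\le r_0$.

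Build the model of Step 1 from this $F$, and set $r_{t+1}=r_t-e^{-1/r_t}$. By (B.2), $u^{(t)}=U(z(r_t))$ is an orbit of the algorithm. Since $r_t\downarrow0$ and $r_{t+1}/r_t\to1$, the sequence $\sin\log r_t$ accumulates at every point of $[-1,1]$. By (B.3), $z(r_t)$ does not converge. The linear map $U$ is injective, because $e_1,e_2,e_3$ are among the $v_j$. Hence $u^{(t)}$ does not converge. ∎

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 5–16.

Bolte, J. and Pauwels, E. (2020). Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

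Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1–38.

Ghosh, I., Bhattacharya, A. and Pati, D. (2022). Statistical optimality and stability of tangent transform algorithms in logit models. *J. Mach. Learn. Res.* 23. arXiv:2010.13039.

Jaakkola, T. S. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Stat. Comput.* 10, 25–37.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques.* IHÉS lecture notes.

Niu, Y.-S. (2022). On the convergence analysis of DCA. arXiv:2211.10942.

Noll, D. Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica* 46, 1211–1215.

Palmer, J., Wipf, D., Kreutz-Delgado, K. and Rao, B. (2005). Variational EM algorithms for non-Gaussian latent variable models. *Adv. Neural Inf. Process. Syst.* 18.

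Roy, S., Dey, P., Pati, D. and Mallick, B. K. (2025). A generalized tangent approximation based variational inference framework for strongly super-Gaussian likelihoods. arXiv:2504.05431; accepted in *J. Amer. Statist. Assoc.*

Seeger, M. W. and Nickisch, H. (2011). Large scale Bayesian inference and experimental design for sparse linear models. *SIAM J. Imaging Sci.* 4, 166–199. arXiv:0810.0901.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11, 95–103.
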